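# The limits of centripetal acceleration in convex–concave games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how fast the predictive centripetal acceleration algorithm (PCAA) can solve convex–concave games when its step sizes may be chosen in any way. On bilinear games, suitable step sizes improve its last-iterate rate from $T^{-1/2}$ to almost $T^{-1}$. First, we show that long centripetal steps taken at random times give the rate $(T\log T)^{-1/2}$ on nonlinear games, without momentum, averaging or anchoring. Then we prove our main result, that no polynomial improvement is possible. We construct a single smooth convex–concave game on which every sequence of nonnegative parameters, with prediction step at most $1/L$, leaves a gradient of norm at least $T^{-1/2}/\operatorname{polylog}T$. The game does not depend on the parameters, so the bound holds for adaptive rules, random rules, line searches and choices made in hindsight. Finally, we apply the bound to projected centripetal acceleration, SQUAREM and restarted Anderson mixing of depth one.

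## 1 Introduction

Generative adversarial networks (GANs) [8] are trained by solving a two-player zero-sum game. Gradient descent ascent (GDA) tends to circle around the solutions of such games. Many corrections have been proposed, and they are usually designed and compared on bilinear games.

Daskalakis et al. [5] used optimistic updates to damp the cycles. Peng et al. [18] compared the cycles with circular motion, and added to GDA a difference of gradients that approximates the centripetal acceleration. Li and Yang [15] measured this difference across a prediction step. Their algorithm, PCAA, has three parameters and contains GDA and the extragradient method (EG) [13]. They proved upper and lower bounds for it on bilinear games, where it converges fastest when the update is purely centripetal.

For general smooth convex–concave games, EG has last-iterate rate $O(T^{-1/2})$ in gradient norm [9]. Golowich et al. [7] showed that this is tight for a class of methods with constant coefficients. Yoon and Ryu [22] reached the optimal rate $O(T^{-1})$ by storing the initial point as an anchor.

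Recent work asks whether step sizes can replace this extra memory. Shugart and Altschuler [19] obtained the optimal rate on quadratic games with signed step sizes, and the rate of EG on nonlinear games. Wu et al. [21] obtained $O(T^{-1+\epsilon})$ on biaffine games with power-law step sizes, and PCAA can reproduce their iterates there.

In convex minimization, step sizes give a polynomial speed-up on all smooth convex functions [1]. Ma and Chen [17] and Jeong and Hong [12] proved lower bounds for schedules fixed in advance. Such bounds leave other rules open, and indeed randomization goes beyond them [24]. This leads to three questions.

*Q1: Can step sizes alone beat the rate $T^{-1/2}$ on nonlinear convex–concave games?*

*Q2: Can any rule, however adaptive, give PCAA on these games the polynomial speed-up that it has on bilinear games?*

*Q3: What follows for methods that compute their parameters from the observed gradients?*

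### Contributions

- We answer Q1 affirmatively. Random long steps give $\mathbb E\|F\|^2=O(1/(T\log T))$, where $F$ is the gradient field. This holds for PCAA on cocoercive games. It holds on all smooth convex–concave games if the prediction step is an EG step (Theorem 5.1).
- We answer Q2 negatively. One game defeats all admissible parameter sequences at all horizons (Theorem 5.3), so the optimal exponent of PCAA is exactly $1/2$. By Theorem 5.1, the logarithmic loss in this lower bound cannot be removed.
- We answer Q3 by applying the lower bound to several adaptive extrapolation methods (Corollary 6.1).

## 2 Preliminaries

All spaces are real Hilbert spaces, and $c,C$ denote positive absolute constants that may change from line to line. We consider $\min_\theta\max_\phi V(\theta,\phi)$, and write
$$z=(\theta,\phi),\qquad F(z)=(\nabla_\theta V(z),-\nabla_\phi V(z)).$$
The game is *$L$-smooth* if $F$ is $L$-Lipschitz. If $V$ is convex–concave, then $F$ is monotone and its zeros are the saddle points.

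**Definition 2.1** (See [3]). A map $F$ is *$1/L$-cocoercive* if $\langle F(z)-F(z'),z-z'\rangle\ge L^{-1}\|F(z)-F(z')\|^2$ for all $z,z'$. When $L=1$ we simply say *cocoercive*.

The next proposition allows us to construct operators instead of games. It adapts the representations of monotone operators due to Krauss [14] and Fitzpatrick [6].

**Proposition 2.2.** *Let $F_0$ be cocoercive on $\mathcal H$. There is a convex–concave game on $\mathcal H\times\mathcal H$ whose field $F$ is cocoercive and satisfies $F(x,x)=(F_0(x),F_0(x))$.*

*Proof.* Put $a_x=F_0(x)$ and $u_x=x-a_x$. Cocoercivity says that $\langle u_x-u_y,a_x-a_y\rangle\ge0$. Define
$$\varphi(u,q)=\sup_x\big[\langle u,a_x\rangle+\langle u_x,q\rangle-\langle u_x,a_x\rangle\big].$$
At $(u_y,a_y)$ the supremum is attained at $x=y$. Hence $\varphi$ is proper, convex and lower semicontinuous, and $(a_y,u_y)\in\partial\varphi(u_y,a_y)$.

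Let $\bar\varphi$ be the Moreau envelope of $\varphi$ with parameter one. It is convex, and $\nabla\bar\varphi=I-\operatorname{prox}_\varphi$ is 1-Lipschitz [3]. So $V(\theta,\phi)=\bar\varphi(\theta,\phi)-\frac12\|\phi\|^2$ is convex–concave.

With $(u,q)=\operatorname{prox}_\varphi(\theta,\phi)$, its field is $(\theta-u,q)$. We have $(\theta-u,\phi-q)\in\partial\varphi(u,q)$, and monotonicity of $\partial\varphi$ is exactly cocoercivity of this field. Finally, $\operatorname{prox}_\varphi(x,x)=(u_x,a_x)$, so $F(x,x)=(a_x,a_x)$. ∎

## 3 Predictive centripetal acceleration algorithm

### 3.1 Related algorithms

PCAA [15] is the iteration
$$w_t=z_t-\gamma_tF(z_t),\qquad z_{t+1}=z_t-\alpha_tF(z_t)+\beta_t\big(F(z_t)-F(w_t)\big),\qquad t\ge0. \tag{PCAA}$$
We call $z_t$ and $w_t$ the *queries* of step $t$, and write $h_t=\beta_t\gamma_t$. The choice $\beta_t=0$ gives GDA. The choice $\alpha_t=\beta_t$ gives the predictive method of Liang and Stokes [16], which is EG when also $\gamma_t=\beta_t$.

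**Definition 3.1.** For a 1-smooth game, a parameter sequence is *admissible* if $\alpha_t\ge0$, $\beta_t\ge0$ and $0\le\gamma_t\le1$ for all $t$.

There is no upper bound on $\alpha_t$ or $\beta_t$. If $F$ is affine with linear part $J$, a step multiplies $F(z_t)$ by $I-\alpha_tJ+h_tJ^2$. So on affine games the restriction $\gamma_t\le1$ costs nothing, and admissible sequences attain the rate $O(T^{-1+\epsilon})$ of [21] on biaffine games.

### 3.2 PCAA with random long steps

We treat two cases together.

- **Case (i).** $F$ is $1/L$-cocoercive. Put $G=F/L$ and $Sz=z-G(z)$.
- **Case (ii).** $F$ is monotone and $L$-Lipschitz. Put $G=F/(2L)$ and $Sz=z-G(z-G(z))$.

Let $a(z)=G(z)-G(Sz)$. A *short step* maps $z$ to $Sz$. A *long step of size $h$* maps $z$ to $Sz+h\,a(z)$. In case (i), both are PCAA steps with $\alpha=\gamma=1/L$. In case (ii), an EG step serves as the prediction, and a step uses at most three gradients.

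For an integer $m\ge2$ and $j\ge0$, set
$$n_j=2^jm,\qquad H_j=\frac{n_j(j+1000)^2}{1000},\qquad \bar h_j=\frac{n_j(4j+3502)}{1000}.$$
These numbers satisfy
$$H_{j+1}=2H_j+\bar h_j+\tfrac12n_j,\qquad \bar h_j+\tfrac12n_j\le H_j,\qquad 3\bar h_j^2\le \tfrac1{20}n_jH_j. \tag{1}$$

**Algorithm 1.** The procedure $\mathcal P_0$ takes $2H_0$ short steps. The procedure $\mathcal P_{j+1}$ is as follows, with all random choices independent.

1. Run $\mathcal P_j$.
2. Draw $\tau\in\{1,2,\dots\}$ from the geometric law with mean $n_j$.
3. Take $\tau-1$ short steps, and then one long step of size $\bar h_j$.
4. Run $\mathcal P_j$ again.

The pattern of two blocks joined by a long step comes from the silver schedule [1] and its composition rules [10, 23]. Random step sizes were used for separable convex functions in [2]. Here the randomness lies in the waiting time, which makes the centripetal term point toward the solution on average.

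## 4 Two illustrative examples

### 4.1 A long step that solves the game

For $V=\omega\theta\phi$, a step multiplies $\theta-i\phi$ by $1-i\alpha\omega-h\omega^2$. The choice $\alpha=0$, $h=\omega^{-2}$ reaches the solution at once. This is the benefit of long centripetal steps.

### 4.2 A long step whose error persists

Let $[y]_\sigma$ denote the projection of $y$ onto $[-\sigma,\sigma]$, and take $V=f(\theta)-\phi^2/2$ with $f'(\theta)=[\theta]_\sigma$. From $\theta=\sigma$, the step with $\alpha=0$, $\gamma=1$, $\beta=h$ lands at $(1+h)\sigma$. There the force is only $\sigma$, and an admissible step lowers $\theta$ by at most $\alpha\sigma$.

Thus a stiff coordinate amplifies the step, and saturation makes the displacement last. Our lower bound passes such a displacement from one long step to the next.

## 5 Last-iterate convergence rates of PCAA

### 5.1 Upper bound

**Theorem 5.1.** *For every sufficiently large $T$ there are $m$ and $J$, depending only on $T$, such that $\mathcal P_J$ takes at most $T$ steps in expectation. In cases (i) and (ii), its last iterate $\hat z$ satisfies*
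$$\mathbb E\|F(\hat z)\|^2\le\frac{CL^2\|z_0-z^*\|^2}{T\log T}$$
*for every zero $z^*$ of $F$.*

Translate so that $z^*=0$. Put $W(z)=\|G(z)\|^2$ and $e(z)=Sz-z+G(z)$. Then $W(z)\le\|z\|^2$, and $e=0$ in case (i).

Call $(y_k)_{k\ge0}$ a *reference path of level $\Psi$* if $\|y_{k+1}-y_k\|^2\le\Psi$, $\|y_{k+1}\|\le\|y_k\|$, and for all $z$ and $k$,
$$\|Sz-y_{k+1}\|^2\le\|z-y_k\|^2-\tfrac12(W(z)-\Psi)+\|e(z)\|^2+\sqrt\Psi\,\|e(z)\|. \tag{2}$$
Every tail of a reference path is a reference path.

**Lemma 5.2.**

*(a) $W(z)-W(Sz)\ge\max\{\frac13\|a(z)\|^2,\frac34\|e(z)\|^2\}$.*

*(b) For each $x$ there is a reference path of level $W(x)$ with $\|y_0-x\|^2\le W(x)$. For $x=0$ it is the zero path.*

*(c) $\|S^tz\|\le2\|z\|$, and $\sum_{t<N}\|e(S^tz)\|\le C\|z\|\log N$ for $N\ge2$.*

*Proof.* Write $a=a(z)$ and $e=e(z)$.

(a) In case (i), cocoercivity gives $\langle a,G(z)\rangle\ge\|a\|^2$. Hence $W(z)-W(Sz)=2\langle a,G(z)\rangle-\|a\|^2\ge\|a\|^2$.

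In case (ii) we argue as in [9]. Let $w=z-G(z)$, so that $e=G(z)-G(w)=Sz-w$. Then $\|G(Sz)-G(w)\|\le\|e\|/2$ and $\|a\|\le\frac32\|e\|$. Monotonicity gives $\langle a,G(w)\rangle\ge0$, so
$$W(Sz)-W(z)=-2\langle a,G(w)\rangle+\|G(Sz)-G(w)\|^2-\|e\|^2\le-\tfrac34\|e\|^2.$$

(b) Let $\varsigma=-1$ in case (i) and $\varsigma=1$ in case (ii). The map $x\mapsto x+\varsigma G(x)/2$ is a bijection by the contraction principle. So we can define sequences by
$$x_0=x,\qquad p_k=G(x_k),\qquad y_k=x_k+\varsigma p_k/2,\qquad y_{k+1}=y_k-p_k.$$
Apply cocoercivity in case (i), or monotonicity in case (ii), to $x_{k+1}$ and $x_k$. This gives $\langle p_{k+1}-p_k,p_{k+1}+p_k\rangle\le0$, so $\|p_k\|^2\le W(x)$. Also
$$\|y_{k+1}\|^2-\|y_k\|^2=-2\langle p_k,x_k\rangle+(1-\varsigma)\|p_k\|^2\le0.$$

Put $v=G(z)-e-p_k$. In case (i), $\langle v,z-x_k\rangle\ge\|v\|^2$. In case (ii), $\langle v,w-x_k\rangle\ge0$. In both cases,
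$$\|Sz-y_{k+1}\|^2-\|z-y_k\|^2=\|v\|^2-2\langle v,z-y_k\rangle\le-\langle v,G(z)+e\rangle.$$
The right side equals $-W(z)+\|e\|^2+\langle p_k,G(z)+e\rangle$, which gives (2).

(c) Sum (2) for the zero path and use (a). We get $\|S^tz\|^2+\frac t2W(S^tz)\le3\|z\|^2$. By (a) and the Cauchy–Schwarz inequality, $\sum_{t\le s<2t}\|e(S^sz)\|\le3\|z\|$. Now sum over dyadic $t$. ∎

*Proof of Theorem 5.1.* Let $\epsilon_j=C_0^{j+1}m^{-1/3}$, where $C_0$ is a large absolute constant. We prove the following claim by induction, for as long as $\epsilon_j\le1$.

Run $\mathcal P_j$ from $z$, with output $\hat z$. Let $(y_k)$ be any reference path of level $\Psi$, and let $\hat y$ be its term whose index is the number of steps taken. Then
$$\mathbb E\|\hat z-\hat y\|^2+H_j\big(\mathbb EW(\hat z)-\Psi\big)\le\|z-y_0\|^2+2W(z)+\epsilon_j\mathcal D, \tag{3}$$
where $\mathcal D=\|z\|^2+\|y_0\|^2+m\Psi$. For the zero path, (3) gives
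$$\mathbb E\|\hat z\|^2+H_j\,\mathbb EW(\hat z)\le4\|z\|^2. \tag{4}$$

For $j=0$, sum (2) and use Lemma 5.2(a) and (c).

Now consider $\mathcal P_{j+1}$, and write $n,h,H$ for $n_j,\bar h_j,H_j$. Let $x$ be the output of the first block. Put $x_t=S^tx$ and $u=x_\tau+h\,a(x_{\tau-1})$, so that the second block starts at $u$. Let $\tilde y_t$ be the term of the reference path that accompanies $x_t$, and put $d_t=x_t-\tilde y_t$. Set
$$W_1=\mathbb EW(x),\qquad W_2=\mathbb EW(x_\tau),\qquad W_3=\mathbb EW(\hat z),\qquad \Delta=W_1-W_2\ge0.$$
By (4), $HW_1\le4\mathcal D$. Recall that $H\ge n\ge m$.

For any integrable sequence $b_t$ independent of $\tau$, the geometric law gives
$$\mathbb E\sum_{t<\tau}b_t=n\,\mathbb Eb_{\tau-1}. \tag{5}$$
With Lemma 5.2(a) and (1), this yields
$$h^2\,\mathbb E\|a(x_{\tau-1})\|^2\le\tfrac1{20}H\Delta,\qquad \mathbb E\|e(x_{\tau-1})\|^2\le\frac{4W_1}{3n}. \tag{6}$$
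In particular,
$$\mathbb E\|u\|^2=O(\mathcal D),\qquad \mathbb EW(u)\le2W_2+\tfrac1{10}H\Delta. \tag{7}$$

*The waiting phase.* Sum (2) over $t<\tau$. By (5) and (6), the terms containing $e$ contribute $O(W_1+\sqrt{n\Psi W_1})$. Hence
$$\mathbb E\|d_\tau\|^2\le\mathbb E\|d_0\|^2-\tfrac n2(W_2-\Psi)+O(m^{-1/2}\mathcal D). \tag{8}$$

*The long step.* Put $b_t=\langle G(x_t),d_t\rangle$. Since $d_{t+1}-d_t=-G(x_t)+e(x_t)-(\tilde y_{t+1}-\tilde y_t)$, we have
$$\begin{aligned}\langle a(x_t),d_{t+1}\rangle&=b_t-b_{t+1}+\langle G(x_t),d_{t+1}-d_t\rangle\\&\le b_t-b_{t+1}-\tfrac12(W(x_t)-\Psi)+\|G(x_t)\|\,\|e(x_t)\|.\end{aligned}$$
This is a discrete form of the virial identity of mechanics.

Take $t=\tau-1$. By (5), $\mathbb E(b_{\tau-1}-b_\tau)=n^{-1}\mathbb E(b_0-b_\tau)$, which is $O(n^{-1}\sqrt{W_1\mathcal D})$ by Lemma 5.2(c). Using (6) and $h^2\le nH$, we obtain
$$2h\,\mathbb E\langle a(x_{\tau-1}),d_\tau\rangle\le-h(W_2-\Psi)+O(m^{-1/2}\mathcal D).$$
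Put $g=h+n/2$. Together with (6) and (8), this gives
$$\mathbb E\|u-\tilde y_\tau\|^2\le\mathbb E\|d_0\|^2-g(W_2-\Psi)+\tfrac1{20}H\Delta+O(m^{-1/2}\mathcal D). \tag{9}$$

*The second block.* Apply (3) to both blocks with the given reference path, and add (9). Using (7), we find
$$\begin{aligned}&\mathbb E\|\hat z-\hat y\|^2+H(W_1-\Psi)+g(W_2-\Psi)+H(W_3-\Psi)\\&\qquad\le\|z-y_0\|^2+2W(z)+\tfrac14H\Delta+O(\epsilon_j\mathcal D).\end{aligned} \tag{10}$$
Apply (3) to the second block once more, now with the reference path that Lemma 5.2(b) attaches to $x_\tau$. By (6) and (7),
$$H(W_3-W_2)\le2h^2\mathbb E\|a(x_{\tau-1})\|^2+2W_2+2\mathbb EW(u)+O(\epsilon_j\mathcal D)\le\tfrac3{10}H\Delta+O(\epsilon_j\mathcal D).$$
Since $g\le H$, it follows that
$$HW_1+gW_2=H\Delta+(H+g)W_2\ge(H+g)W_3+\tfrac25H\Delta-O(\epsilon_j\mathcal D).$$
Insert this in (10) and use $H_{j+1}=2H+g$. All implied constants are absolute, so (3) holds for $j+1$ if $C_0$ is large enough.

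The expected number of steps of $\mathcal P_j$ is $N_j=2^jm(2000+j/2)$, so $H_j/N_j\ge j/2000$. Take $J=\lfloor c\log T\rfloor$ with $c$ small, and take the largest $m$ for which $N_J\le T$. Then $\epsilon_J\le1$ and $H_J\ge c'T\log T$. The theorem follows from (4). ∎

### 5.2 Lower bound

**Theorem 5.3.** *There are a convex–concave game on $\ell^2\times\ell^2$ and a point $z_0$ with $\|z_0\|\le1$ with the following properties. The field $F$ is cocoercive, hence 1-Lipschitz, and $F(0)=0$. For every admissible parameter sequence and every $T\ge2$, PCAA satisfies*
$$\|F(z_T)\|\ge\frac{c}{\sqrt T\,(\log T)^{C}}.$$

We first work with one large horizon $T$. The symbol $o(1)$ refers to $T\to\infty$, uniformly in the parameters. Let $C_1$ be the absolute constant in (12) below, and set
$$Q=(\log T)^{4C_1},\qquad M=Q\log^4T,\qquad K=M^{10},\qquad r=\lceil\log^2T\rceil,$$
$$X_0=K^2T,\qquad X_1=QX_0,\qquad \varepsilon^{-2}=X_1\log^3T.$$

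**Proposition 5.4.** *For large $T$ there are a cocoercive operator $F_T$ on a separable Hilbert space, with $F_T(0)=0$, and a point $z_0$ with $\|z_0\|^2\le C\log T$, such that $\|F_T(z_T)\|>\varepsilon$ for every admissible sequence.*

The operator is a direct sum of a linear test and several trees. To pass the test, a sequence must contain a dense run of long steps. In one of the trees, this run throws successive nodes to exponentially growing distances. A final component, which we call a latch, prevents later steps from undoing the damage.

Chains of coordinates triggered by long steps also appear in [17], where the chain is tailored to a given schedule. Here the trees contain every chain that may be needed.

#### The linear test

On $L^2\big((0,\frac14],\,d\xi/(\xi\log^2\xi);\mathbb C\big)$, let the operator be multiplication by $\lambda(\xi)=i\xi+2\xi^2$. It is cocoercive because $\operatorname{Re}\lambda\ge|\lambda|^2$. Start from the constant function $1$, which has finite norm. The averaging of logarithms below is related to the bilinear lower bound in [21].

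Define the *cost* of step $t$ by $k_t=\alpha_t^2+h_t+K^2$. Note that $K\alpha_t\le k_t$.

**Lemma 5.5.** *There is an absolute constant $A\ge3$ with the following property. Suppose that the test has residual at most $\varepsilon$ after $T$ steps. Then:*

*(a) $\sum_{t<T}k_t\le B:=T^A$.*

*(b) There are a number $H\in\{K^2,2K^2,4K^2,\dots\}$ with $H\le X_1$, and steps $t_1<\dots<t_{r+1}<T$, such that*
$$h_{t_d}\in[H,2H)\ \text{ for all }d,\qquad \sum_{t_1\le t\le t_{r+1}}k_t\le MH. \tag{11}$$

*Proof.* Let $X\ge K^2$ and $\omega=X^{-1/2}$. We claim that for $\alpha,h\ge0$, the mean of $\log|1-\alpha\lambda+h\lambda^2|$ over $\xi\in[\omega,2\omega]$ is at least
$$\tfrac14\log\big(1+(\alpha^2+h)/X\big)-C\min\{(h+1)/X,1\}.$$

If $(h+1)/X$ is below a small absolute constant, this follows from
$$|1-\alpha\lambda|^2\ge(1-8\xi^2)(1+\alpha^2\xi^2/2),\qquad h|\lambda|^2\le8h/X.$$
Otherwise, view the factor as a polynomial of degree at most four in $\xi/\omega$. Its first three coefficients have moduli $1$, $\alpha\omega$ and $(2\alpha+h)\omega^2$. By factorization into linear terms, the mean of its log-modulus over $[1,2]$ is at least the logarithm of its largest coefficient minus an absolute constant. This proves the claim.

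Let $p=\prod_{t<T}(1-\alpha_t\lambda+h_t\lambda^2)$. By hypothesis, the mean of $|p|^2$ over $[\omega,2\omega]$ is at most $\varepsilon^2X\log^2X$. Put $U(X)=\sum_{t<T}\log(1+k_t/X)$. Jensen's inequality and the claim give
$$U(X)\le\frac{C_1}2\sum_{t<T}\min\Big\{\frac{h_t+K^2}X,1\Big\}+2\log(\varepsilon^2X\log^2X) \tag{12}$$
for an absolute constant $C_1$. Since $\min\{k/X,1\}\le2k/(X+k)$, we obtain
$$U(X)\le-C_1XU'(X)+2\log(\varepsilon^2X\log^2X). \tag{13}$$

(a) By (12), $U(X_0)\le CT$. Integrating (13) gives $U(X)\le CT(X_0/X)^{1/C_1}+C\log X$ for $X\ge X_0$. Taking for $X$ a fixed large power of $T$, we get $U(X)\le C\log T$. Hence every $k_t$ is at most a fixed power of $T$.

(b) On $[X_0,X_1]$ the last term of (13) is at most $-2$. So $(U+2)X^{1/C_1}$ is nonincreasing there. With $U_i=U(X_i)$, this yields
$$U_0\ge(U_1+1)\log^4T.$$
Call a step *giant* if $k_t\ge X_1$. There are at most $2U_1\le2U_0/\log^4T$ giant steps. The other steps have total cost at most $2X_1U_1\le2QX_0U_0$.

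By (12), $\sum_t\min\{h_t/X_0,1\}\ge cU_0$. Giant steps and steps with $h_t<K^2$ contribute only $o(U_0)$ to this sum. The remaining steps fall into $O(\log T)$ classes $h_t\in[H,2H)$. So some class has $N$ members with
$$N\ge cU_0/\log T,\qquad NH\ge cX_0U_0/\log T.$$

Split this class into groups of $r+1$ consecutive members, discarding the remainder. The groups span disjoint time intervals, and there are at least $cN/\log^2T\ge c'U_0/\log^3T$ of them. So at least half of the intervals contain no giant step. One of these has cost at most
$$CQX_0U_0\log^2T/N\le CQH\log^3T\le MH.\qquad∎$$

#### The trees

Let $\mathcal X=\mathbb R\times L^2([-1,1],d\xi/2;\mathbb C)$, with elements $x=(s,\zeta)$. Let $\mathbf e=(2,1)/\sqrt5$, a unit vector, and let $\delta=1/40$. For a frequency $\omega$, put
$$\mu=K\omega^2,\qquad \Omega(s,\zeta)=(0,i\omega\xi\zeta),\qquad \Lambda=\mu I+\Omega.$$

A *node* with frequency $\omega$ and threshold $\sigma\ge0$ has a state $x\in\mathcal X$ and a real input $n$. Its field is
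$$\Lambda(x-f_0\mathbf e)+\tfrac\delta2(f_0+f_1)\mathbf e,\qquad f_0=[\langle\mathbf e,x\rangle]_\sigma,\qquad f_1=[\langle\mathbf e,x\rangle-2n]_\sigma. \tag{14}$$
It has two simple regimes.

- **Linear regime.** If $x=y\mathbf e$ with $|y|\le\sigma$ and $|y-2n|\le\sigma$, the field is $\delta(y-n)\mathbf e$.
- **Saturated regime.** If $\langle\mathbf e,x\rangle\ge2\sigma$ and $0\le2n\le\sigma$, the field is $\Lambda x+\mathbf f$, where $\mathbf f=\sigma(\delta\mathbf e-\Lambda\mathbf e)$.

For each possible $H$ in Lemma 5.5(b), we build a tree of depth $r$.

*Nodes.* The root has $\omega=1/B$ and $\sigma=0$, so its field is $\Lambda x$. A node at depth $d\ge1$ has
$$\omega=\frac1{M\sqrt H},\qquad \sigma=2^{d-1}B^{-2}.$$
In all cases $\mu\le\omega/M$. Hence $\|\Lambda\|\le2\omega$ and $\|\mathbf f\|\le\sigma$.

*Children.* Consider a node at depth less than $r$, with state $x=(s,\zeta)$, and let $\sigma'$ be the threshold at the next depth. For $u\in\frac15\mathbb Z$, define the functional
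$$q_u(x)=\operatorname{Re}\int_{-1}^1e^{iu\xi}\zeta(\xi)\,\frac{d\xi}2.$$
The node has one child for every choice of

- $u\in\frac15\mathbb Z$,
- $\ell\in2^{\mathbb Z}$ with $\ell\ge M\sigma'/\sqrt\mu$,
- $b\in\{0,\ell/2,\ell,\dots\}$,
- an integer $j\ge1$.

The input of that child is
$$n=2^{-j}\sigma'\chi(x),\qquad \chi(x)=\min\big\{1,\ (q_u(x)-b)_+/\ell\big\}.$$

*Latches.* A node at depth $r$ has no children and carries one latch $y=(y_1,y_2)\in\mathbb R^2$. Let $g(s)$ vanish outside $[\sigma,2H\sigma]$, equal $1$ at $2\sigma$, and be affine on the two intervals in between. With $\eta=B^{-8}$, the field of the latch is
$$\eta\big(y_1-\sigma g(s)^2,\ \ y_2-(y_1)_+\big). \tag{15}$$

The root starts at $\mathbf e$ and everything else starts at zero. Let $F_T$ be the direct sum of the test and the $O(\log T)$ trees. Then $F_T(0)=0$ and $\|z_0\|^2\le C\log T$. In PCAA, the trajectory of a node depends only on its ancestors and on the parameters.

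**Lemma 5.6.** *The field $F$ of each tree is cocoercive, and $\|F(z)\|\ge\frac\eta8\|z\|$.*

*Proof.* Let $\Delta$ denote the difference between two states. For a node, put $y=\langle\mathbf e,x\rangle$. Projection onto an interval is cocoercive, so
$$\Delta f_0\,\Delta y\ge(\Delta f_0)^2,\qquad \Delta f_1\,\Delta y\ge\tfrac12(\Delta f_1)^2-2(\Delta n)^2.$$
Moreover,
$$\langle\Lambda\Delta x,\Delta x\rangle=\mu\|\Delta x\|^2,\qquad |\Delta f_0\langle\Lambda\mathbf e,\Delta x\rangle|\le\tfrac\mu4\|\Delta x\|^2+\tfrac4K(\Delta f_0)^2.$$
The field (14) also satisfies
$$\|\Delta F\|^2\le12\omega^2\|\Delta x\|^2+3\delta^2\big((\Delta f_0)^2+(\Delta f_1)^2\big).$$
Combining these inequalities gives, for large $T$,
$$\langle\Delta F,\Delta x\rangle-\|\Delta F\|^2\ge\tfrac\mu2\|\Delta x\|^2-(\Delta n)^2. \tag{16}$$

Bessel's inequality on $[-5\pi,5\pi]$ gives $\sum_u|q_u(\Delta x)|^2\le5\pi\|\Delta x\|^2$. For fixed $u$ and $\ell$, we have $\sum_b|\Delta\chi|\le2|q_u(\Delta x)|/\ell$. Summing the geometric series in $\ell$ and $j$, we find that the children of a node satisfy
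$$\sum(\Delta n)^2\le C\mu M^{-2}\|\Delta x\|^2\le\tfrac\mu4\|\Delta x\|^2. \tag{17}$$
In particular, $F$ maps the Hilbert sum into itself.

The function $\sigma g^2$ is 2-Lipschitz. So the field (15) satisfies
$$\langle\Delta F,\Delta y\rangle-\|\Delta F\|^2\ge\tfrac\eta8\|\Delta y\|^2-8\eta(\Delta s)^2, \tag{18}$$
and $8\eta\le\mu/4$.

Sum (16) over all nodes and (18) over all latches, and use (17). We obtain $\langle\Delta F,\Delta z\rangle\ge\|\Delta F\|^2+\frac\eta8\|\Delta z\|^2$, which implies both claims. ∎

#### Amplification along a run

Fix an admissible sequence that satisfies the conclusions of Lemma 5.5, and consider the tree with the corresponding $H$.

Say that a node at depth $d\ge1$ is *launched* if both of the following hold.

- Its state lies in $[-\sigma,\sigma]\mathbf e$ at every query of the steps $t\le t_d$.
- After step $t_d$ its state is $D\mathbf e$, with $H\sigma/M\le D\le H\sigma$.

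The root counts as launched, with $t_0=-1$ and $D=1$.

**Lemma 5.7.** *Let a node at depth $d$ be launched. For $t_d<t\le t_{d+1}$, put $\tau_t=\sum_{t_d<t'<t}\alpha_{t'}$ and $R_t=e^{-\tau_t\Omega}$. Then both queries of step $t$ are in the saturated regime. The state $x_t$ of the node and its field $F_t$ satisfy*
$$x_t=D(R_t\mathbf e+o(1)),\qquad F_t=D(\Omega R_t\mathbf e+o(\omega)),\qquad \Lambda F_t=D(\Omega^2R_t\mathbf e+o(\omega^2)). \tag{19}$$

*Proof.* By Lemma 5.5, $\omega^2\sum k_t\le1/M$ over these steps. For $d\ge1$ we have $\|\mathbf f\|\le MD/H=M^3\omega^2D=o(\mu D)$. For the root, $\mathbf f=0$.

As long as both queries are saturated,
$$x_{t+1}=(I-\alpha_t\Lambda+h_t\Lambda^2)x_t-(\alpha_tI-h_t\Lambda)\mathbf f.$$
The first operator differs from the isometry $e^{-\alpha_t\Omega}$ by at most $\mu\alpha_t+\frac12\alpha_t^2\omega^2+4h_t\omega^2\le5k_t\omega^2$. The forcing terms have total norm at most
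$$\sum(\alpha_t+2h_t\omega)\|\mathbf f\|\le o(D)\sum(\mu\alpha_t+2h_t\omega^2)=o(D).$$
This gives the first estimate in (19). The other two follow from $F_t=\Lambda x_t+\mathbf f$ and $\mu=o(\omega)$.

Finally, $\langle\mathbf e,R_t\mathbf e\rangle\ge3/5$ and $\sigma=o(D)$, and the prediction step moves the state by $O(\omega D)$. So saturation persists by induction on $t$. ∎

**Lemma 5.8.** *Every launched node at depth $d<r$ has a launched child.*

*Proof.* Write $t_*=t_{d+1}$.

*Step 1: the input of the child.* Let $\psi(v)=\sin v/v$. We use the following elementary facts.

- $\psi\le0.16$ on $(-\infty,-3]$, and $\psi\ge0.23$ on $[-2.5,-2.3]$.
- $0.34\le\psi'\le0.44$ and $\psi''\ge0.04$ on $[-3,-2.3]$.

Choose $u\in\frac15\mathbb Z$ such that $v_t=\omega\tau_t-u$ lies in $[-2.5,-2.3]$ at $t=t_*$. Put
$$q_t=q_u(x_t),\qquad \dot q_t=-q_u(F_t),\qquad \ddot q_t=q_u(\Lambda F_t).$$
For $t_d<t\le t_*$, the functional $q_u$ has value $q_t+\gamma_t\dot q_t$ at the prediction point, and
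$$q_{t+1}=q_t+\alpha_t\dot q_t+h_t\ddot q_t.$$
With $D'=D/\sqrt5$, (19) gives
$$q_t=D'(\psi(v_t)+o(1)),\qquad \dot q_t=\omega D'(\psi'(v_t)+o(1)),\qquad \ddot q_t=\omega^2D'(\psi''(v_t)+o(1)).$$

Choose the power of two $\ell\in[\omega D,2\omega D)$. It is allowed, because $\sqrt K\,\omega^2D\ge M\sigma'$. Indeed, the left side is at least $M^2\sigma$ for $d\ge1$, and it equals $M^5\sigma'$ for the root. Choose $b$ with $b\le q_{t_*}<b+\ell/2$.

At all queries of the steps $t\le t_d$, and of later steps with $v_t<-3$, we have $q_u<b-\ell/2$. At the remaining steps up to $t_*$, we have $\ell/20\le\dot q_t\le\ell/4$ and $\ddot q_t\ge0$. So $q_t$ is nondecreasing during these steps.

Let $t'$ be the first step with $q_t\ge b-\ell/2$. Let $\chi_t$ and $\chi_t'$ be the values of $\chi$ at the two queries of step $t$. The preceding bounds give:

- $\chi_t=\chi_t'=0$ for $t<t'$;
- $\sum_{t'\le t<t_*}\alpha_t\le20$;
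- $\chi_t'-\chi_t\ge\gamma_t\chi_t/20$ for $t'\le t\le t_*$;
- $\gamma_{t_*}/20\le\chi_{t_*}'-\chi_{t_*}\le\gamma_{t_*}/4$.

The last two statements use that, when $\chi_t>0$ or $t=t_*$, both queries lie in the affine part of $\chi$.

*Step 2: the response of the child.* Apply PCAA to the scalar field $\delta(y-\chi)$, starting from $y=0$. This gives
$$y_{t+1}=(1-\alpha_t\delta+h_t\delta^2)y_t+\delta\big[(\alpha_t-h_t\delta)\chi_t+\beta_t(\chi_t'-\chi_t)\big].$$
By Step 1, $y_t=0$ for $t\le t'$. The bracket is nonnegative for $t\le t_*$, and $\delta\sum_{t'\le t<t_*}\alpha_t\le\frac12$. With $y_*=y_{t_*}$, it follows that $0\le y_t\le2y_*$ for all $t\le t_*$.

At step $t_*$, (11) gives $h_{t_*}\in[H,2H)$ and $\alpha_{t_*}\le\sqrt{MH}=o(H)$. The bracket then lies between $H\delta$ and $H$. Therefore
$$\tfrac12\delta^2H(y_*+1)\le y_{t_*+1}\le H(y_*+1).$$

Choose $j\ge1$ such that $\vartheta=2^{-j}\sigma'$ satisfies $\sigma'/4<\vartheta(y_*+1)\le\sigma'/2$. Each scalar prediction point is a convex combination of $y_t$ and $\chi_t$. So at every query up to step $t_*$, both $|y|$ and $|y-2\chi|$ are at most $2(y_*+1)$.

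By induction on $t$, the child $(u,\ell,b,j)$ therefore stays in the linear regime at all these queries, and its state is $\vartheta y_t\mathbf e$. After step $t_*$, its amplitude lies in $[\delta^2H\sigma'/8,\ H\sigma']$. Hence it is launched. ∎

**Lemma 5.9.** *The latch of a launched node at depth $r$ has norm at least $cB^{-19}\sigma$ after step $T-1$.*

*Proof.* Rescale so that $\sigma=1$. Let $g_t$ and $g_t'$ be the values of $g$ at the two queries of step $t$.

The $s$-component of (14) has modulus at most $\mu|s|+1$. If $g_t\ne g_t'$, one query has $s\in[1,2H]$, so this component is $O(H)$ at $x_t$. Hence, at every step,
$$|g_t'-g_t|\le B\gamma_t. \tag{20}$$

Write $y_{1,t}$ and $y_{2,t}$ for the latch at time $t$. Its first coordinate obeys
$$y_{1,t+1}=y_{1,t}-\eta(\alpha_t-h_t\eta)(y_{1,t}-g_t^2)+\eta\beta_t(g_t'^2-g_t^2).$$
Since $\sum(\alpha_t+h_t)\le B$ and $\eta=B^{-8}$, (20) gives $|y_{1,t}|\le C\eta B^2$ for all $t\le T$. In the same way, (15) then gives $|y_{2,t}|\le C\eta^2B^3$. Substituting these bounds in the updates yields
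$$y_{1,t+1}-y_{1,t}=\eta\big[\alpha_tg_t^2+\beta_t(g_t'^2-g_t^2)\big]+O\big((\alpha_t+h_t)\eta^2B^2\big), \tag{21}$$
$$y_{2,t+1}-y_{2,t}\ge\eta^2h_tg_t^2\,\mathbf 1\{y_{1,t}\ge0\}-C(\alpha_t+h_t)\eta^3B^3. \tag{22}$$
For (22), note that the prediction step changes $y_1$ by $\gamma_t\eta(g_t^2-y_{1,t})$. So it changes $(y_1)_+$ by at least this amount when $y_{1,t}\ge0$, and by a nonnegative amount otherwise.

For $t\le t_r$ we have $g_t=g_t'=0$. For $t_r<t\le t_{r+1}$, Lemma 5.7 shows that both queries have $s\in[2,H]$, and that the $s$-component of the field is at least $\delta/2$. At these steps,
$$g_t\ge\tfrac12,\qquad g_t'-g_t\ge\frac{\gamma_t\delta}{4H}.$$
So the brackets in (21) are nonnegative up to step $t_{r+1}$, and the last one is at least $\delta/4$. Hence $y_1\ge\eta\delta/5$ after step $t_{r+1}$.

If $y_{1,T}\ge\eta\delta/10$, we are done. Otherwise, consider the steps after $t_{r+1}$ up to the first one that takes $y_1$ below $\eta\delta/10$. All of them start with $y_1\ge0$. By (20),
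$$\beta_t(g_t^2-g_t'^2)\le2Bh_tg_t.$$
Thus (21) forces $\sum h_tg_t\ge c/B$ over these steps. By the Cauchy–Schwarz inequality, $\sum h_tg_t^2\ge c/B^3$ over the same steps. Summing (22) over all steps now gives
$$y_{2,T}\ge c\eta^2B^{-3}-C\eta^3B^4\ge c'B^{-19}.\qquad∎$$

*Proof of Proposition 5.4.* The operator $F_T$ is cocoercive by Lemma 5.6. Suppose that $\|F_T(z_T)\|\le\varepsilon$. Then the test has residual at most $\varepsilon$, so Lemma 5.5 applies.

By Lemma 5.8, the corresponding tree has a launched node at depth $r$. Its threshold is $2^{r-1}B^{-2}$. Lemmas 5.6 and 5.9 give
$$\|F_T(z_T)\|\ge c\,2^rB^{-29}.$$
This exceeds $1$ for large $T$, since $r\ge\log^2T$ and $B=T^A$. We have reached a contradiction. ∎

*Proof of Theorem 5.3.* Replacing $F_T$ by $\vartheta F_T(\cdot/\vartheta)$ preserves cocoercivity and scales trajectories by $\vartheta$. Take the direct sum over $T=2^i$, $i\ge i_0$, with scales $\vartheta_i=c/i^2$. For small $c$, the initial point has squared norm at most $1/2$.

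Given any horizon $T\ge2$, pad the first $T$ steps with zero steps up to the smallest horizon $2^i\ge T$ with $i\ge i_0$. Proposition 5.4 gives the stated bound for the direct sum.

Finally, apply Proposition 2.2 and start on the diagonal. PCAA stays on the diagonal, where it reproduces the iteration just analysed. ∎

For a fixed horizon, infinite dimension is not essential.

**Corollary 5.10.** *For every large $T$ and every $\gamma_0>0$, there is a finite-dimensional game for which the bound of Theorem 5.3 holds at time $T$, for all admissible sequences with $\gamma_t\ge\gamma_0$.*

*Proof.* Let $P_d$ be orthogonal projections onto increasing finite-dimensional subspaces with dense union. Choose the subspaces so that they split between the test and the trees, and so that they contain $z_0$ and the test functions $1,\lambda,\dots,\lambda^{2T+1}$. The operators $P_dF_TP_d$ are cocoercive, and they reproduce the test exactly for $T$ steps.

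Suppose that for every $d$ some sequence has residual at most $\varepsilon$. By Lemma 5.5(a) and $\gamma_t\ge\gamma_0$, these sequences lie in a compact set. Along a subsequence, the parameters and all queries converge. The limit contradicts Proposition 5.4. So some $d$ works, and we rescale and apply Proposition 2.2. ∎

**Remark 5.11.** The lower bound of [7] concerns constant coefficients. Those of [12, 17, 21] allow the hard instance to depend on the schedule. In Theorem 5.3 the game is chosen first. The bound therefore holds on every run of every rule, even a rule that knows the game and its solution.

**Remark 5.12.** The game of Theorem 5.3 falls under case (i) of Theorem 5.1. By Markov's inequality, some admissible sequence of length at most $3T$ reaches residual $O((T\log T)^{-1/2})$ on it. So Theorem 5.3 is false without the logarithm. For cocoercive games, the best rate of PCAA lies between $T^{-1/2}(\log T)^{-C}$ and $T^{-1/2}(\log T)^{-1/2}$.

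## 6 Applications to adaptive extrapolation methods

Several methods compute their coefficients from $F=F(z_t)$ and $a=F(z_t)-F(w_t)$. For a monotone field, $\langle F,a\rangle\ge0$. When a denominator below vanishes, any nonnegative value may be used for the quotient.

**Corollary 6.1.** *On the game of Theorem 5.3, each of the following methods has residual at least $cT^{-1/2}(\log T)^{-C}$ after $T$ iterations.*

1. *Projected centripetal acceleration [15], with any $\alpha_t,\beta_t\ge0$ and $\gamma_t\in[0,1]$.*
2. *EG with prediction steps in $[0,1]$ and any rule for choosing nonnegative update steps.*
3. *SQUAREM [20] applied to $I-F$, with any nonnegative step length.*
4. *Irons–Tuck extrapolation [11] applied to $I-F$, that is, Anderson mixing of depth one restarted after each extrapolation.*

*Proof.* Each method generates an admissible sequence.

1. The update is $z-\alpha F+\beta\big(a-\langle a,F\rangle F/\|F\|^2\big)$. This is PCAA with $\alpha$ replaced by $\alpha+\beta\langle a,F\rangle/\|F\|^2\ge0$.
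2. Here $\alpha_t=\beta_t\ge0$.
3. The update is $z-2sF+s^2a$, with $\gamma=1$ and $s\ge0$.
4. The update is $z-(1+s)F+sa$, with $\gamma=1$ and $s=\langle F,a\rangle/\|a\|^2\ge0$. ∎

**Remark 6.2.** A map $N$ is nonexpansive exactly when $(I-N)/2$ is cocoercive, so both theorems apply to fixed-point problems. Random long steps improve the classical $O(T^{-1/2})$ residual bound of the Krasnoselskii–Mann iteration [4] by a factor $\sqrt{\log T}$. No admissible rule improves its exponent.

## 7 Conclusion

On bilinear games, the step sizes of PCAA can do almost as much as an anchor. This paper showed that the effect does not extend to smooth convex–concave games. Random long steps gain an unbounded factor, but one fixed game holds every admissible rule to the exponent $1/2$. The upper bound is asymptotic, and we have made no attempt to obtain practical constants.

The lower bound uses nonnegative parameters and bounded prediction steps. Any fixed bound $\gamma_t\le\bar\gamma$ is covered by rescaling the game. Negative parameters, unbounded prediction steps, the EG prediction of case (ii) and larger Anderson tables are not covered. It also remains open whether $(T\log T)^{-1/2}$ is the exact rate.
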